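# OPTIMAL MEASURE CONTROLS FOR A SEMILINEAR HEAT EQUATION NEAR AND BEYOND THE CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for $\partial_ty-\Delta y=|y|^{\lambda-1}y+u$ with bounded initial data, a measure control $u$, and the cost $\int|y-y_d|^\lambda+\alpha\|u\|$. Optimal controls are known to exist for $\lambda<\lambda_*=(n+2)/n$. For targets in $L_{\lambda_*}$ we determine what becomes of them as $\lambda\uparrow\lambda_*$. If $\alpha<1$, they converge weakly-star along subsequences to optimal controls of the limit problem. If $\alpha>1$, they tend to zero in norm, while their states approach optimal states of the limit problem with $\alpha=1$. Finitely many Dirac masses of an explicit size, of order $(\lambda_*-\lambda)^{n/2}$, suffice to approximate any state to a fixed accuracy in $L_1$. For $\lambda\ge\lambda_*$ we compute the relaxation of the state equation in $L_\lambda$ and deduce that optimal controls exist for all data if and only if $\alpha\le1$.

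## 1. Introduction

Amann and Quittner [2] applied their theory [1] of parabolic equations with measure data to control problems with non-monotone nonlinearities. Their basic example is

$$\left.\begin{aligned}\partial_ty-\Delta y&=|y|^{\lambda-1}y+u&&\text{in }Q:=\Omega\times[0,T),\\ y&=0&&\text{on }\Sigma:=\partial\Omega\times[0,T),\\ y(\cdot,0)&=y^0&&\text{in }\Omega,\end{aligned}\right\}\tag{1.1}$$

where $u$ is a bounded Radon measure, together with the problem

$$\text{minimize }\ \mathbb J_{\lambda,\alpha}(y,u):=\int_Q|y-y_d|^\lambda\,dx\,dt+\alpha\|u\|\quad\text{subject to (1.1)}.\tag{1.2}$$

Here $\|u\|$ is the total variation and $\alpha>0$. By [2, Theorem 4.1, Remark 4.2], the minimum is attained if

$$1<\lambda<\lambda_*:=(n+2)/n.$$

(In [2] one has $\alpha=1$ and a coefficient $\kappa$ in front of the nonlinearity. For $\kappa>0$, rescaling leads to (1.2) with $\alpha=\kappa$.) At $\lambda_*$, Dirac masses cease to be admissible data [4].

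We ask what happens to these optimal controls when $\lambda$ approaches $\lambda_*$, and what is left of the control problem afterwards. The answer changes at $\alpha=1$. Above this value the controls disappear in the limit, but their effect does not.

Problems with an ill-posed state equation were treated by Lions [14], who minimizes over all pairs $(y,u)$; we do the same. For elliptic equations with absorption, Ponce and Wilmet [16] obtain optimal measure controls for every $\alpha>0$ and every growth of the nonlinearity, so no threshold occurs there. Nonuniqueness for the uncontrolled equation goes back to Haraux and Weissler [11]; see [10] for larger exponents and [18] for $\lambda=\lambda_*$. In [6], sign-changing solutions are found for particular data which admit no nonnegative solution. These papers construct special solutions. For (1.2) one needs to know all weak limits of solutions, and the exact cost of reaching each of them.

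We now outline the results. Throughout, $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $n\ge2$, and $y^0\in L_\infty(\Omega)$. States are weak solutions belonging to $L_\lambda(Q)$.

In Section 3 we assume $\lambda\ge\lambda_*$. Let $y$ be a state of a control $v$, and let $u$ be any other control which has a state. We prove that $y$ is the $L_1$-limit of states $y_k$ of $u$ with

$$\int_Q|y_k-y|^\lambda\,dx\,dt\to\|v-u\|,$$

and that no smaller limit is possible (Theorem 3.2). Thus the equation can imitate any control, at price exactly one per unit of mass.

Section 4 draws the consequences for (1.2). Let $\lambda\ge\lambda_*$. For $\alpha\le1$ there is always an optimal pair. For $\alpha>1$ the optimal value is the same as for $\alpha=1$, even if only bounded states and controls are allowed, and the only possible optimal control is $u=0$. It is optimal for a generic target in $L_\lambda(Q)$, whereas no optimal pair exists if $y_d>0$ and $y^0\ge0$ is large (Theorem 4.1). We then return to the well-posed range and let $\lambda\uparrow\lambda_*$, with $y_d\in L_{\lambda_*}(Q)$. If $\alpha>1$, the optimal controls of [2] tend to zero in norm. For a generic target this holds for $\alpha=1$ as well (Theorem 4.2).

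Section 5 identifies the scale of this phenomenon. It is an explicit number

$$m_\lambda\sim\big(\pi n^2\lambda_*^{n/2}(\lambda_*-\lambda)\big)^{n/2},\qquad\lambda\uparrow\lambda_*,$$

so that $m_\lambda\sim8\pi(2-\lambda)$ in the plane. If the uncontrolled critical problem has a bounded solution, controls of norm at most $\theta m_\lambda$ have no effect in the limit for $\theta<1$, and this fails for $\theta>1$. On the other hand, every state of the critical problem is approximated in $L_1$, to any fixed accuracy, by means of a fixed number of Dirac masses of size close to $\pm m_\lambda$ (Theorem 5.1). In particular, for large $y^0\ge0$ the least norm needed to prevent blow-up is of exact order $(\lambda_*-\lambda)^{n/2}$.

Two ideas are borrowed. The successive removal of a residual in Section 3 follows the pattern of convex integration [8], with concentrated perturbations as in [15]. Describing a small, nearly critical solution as a Gaussian with slowly varying mass is classical in large time asymptotics [9]; for related life span estimates see [13], [19].

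## 2. Preliminaries

We write $\mathcal M:=C_0(Q)'$ for the space of bounded Radon measures on $Q$. Note that they may charge $\{t=0\}$. By $\|w\|_p$ and $\|w(t)\|_p$ we mean the $L_p$-norms in space-time and in space, respectively. We put $a\wedge b:=\min(a,b)$, $s_\pm:=\max(\pm s,0)$, and

$$f(s)=f_\lambda(s):=|s|^{\lambda-1}s,\qquad\mathcal L:=\partial_t-\Delta .$$

Let $K(x,t)$ be the Gauss kernel and $G(x,\xi,t)$ the kernel of the Dirichlet semigroup $e^{t\Delta}$, both extended by zero. Then $0\le G(x,\xi,t)\le K(x-\xi,t)$ and

$$\int_{\mathbb R^n}K(x,t)^\lambda\,dx=\lambda^{-n/2}(4\pi t)^{-n(\lambda-1)/2}.\tag{2.1}$$

The weak solution of $\mathcal Lz=\nu\in\mathcal M$ with zero initial and boundary data is

$$S\nu(x,t):=\int_QG(x,\xi,t-s)\,d\nu(\xi,s).$$

We use two standard facts.

**(S1)** $S$ is injective. It maps $w^*$-convergent sequences in $\mathcal M$ to convergent sequences in $L_q(Q)$ for $1\le q<\lambda_*$ (cf. [1, Proposition 17.1]).

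**(S2)** If $1\le p\le q\le\infty$ and $\sigma:=\frac{n+2}2(\frac1p-\frac1q)<1$, then $S:L_p\to L_q$ has norm at most $Ch^{1-\sigma}$ on time intervals of length $h$. This is Young's inequality.

We call $(y,u)\in L_\lambda(Q)\times\mathcal M$ a **pair** (or $\lambda$-pair), and $y$ a **state** of $u$, if

$$y=e^{t\Delta}y^0+S\big(f(y)+u\big).$$

The set of states of $u$ is denoted by $\mathcal S(u)$. It is closed in $L_\lambda(Q)$. For $\lambda<\lambda_*$ a state is unique and is the global solution in the sense of [2]. Pairs exist: $(0,-y^0\otimes\delta_0)$ is one. A pair is **regular** if $y,u\in L_\infty(Q)$; then $y$ is the usual strong solution.

If $(y,u)$ is a pair, then $u=(u+f(y))-f(y)$ lies in

$$\mathcal M_\lambda:=\{u_0+u_1\,;\ u_0\in\mathcal M,\ Su_0\in L_\lambda(Q),\ u_1\in L_1(Q)\}.$$

Such measures are familiar from equations with absorption and can be described by capacities [3]. We do not need that description.

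The first lemma is that of Brezis and Lieb [5], with a variable exponent.

**Lemma 2.1.** *Let $1<\lambda_k\le\lambda$, $\lambda_k\to\lambda$, and $z\in L_\lambda(Q)$. Suppose that $w_k\to0$ in $L_1(Q)$ and $\|w_k\|_{\lambda_k}\le C$. Then, in $L_1(Q)$,*

$$f_{\lambda_k}(z+w_k)-f_{\lambda_k}(w_k)\to f_\lambda(z),\qquad|z+w_k|^{\lambda_k}-|w_k|^{\lambda_k}\to|z|^\lambda .$$

*Proof.* In both cases the difference $E_k$ of the two sides tends to zero in measure, and $|E_k|\le\eta|w_k|^{\lambda_k}+C_\eta(1+|z|^\lambda)$ for each $\eta>0$. Apply dominated convergence to $(|E_k|-\eta|w_k|^{\lambda_k})_+$ and let $\eta\to0$. □

**Lemma 2.2.** *Let $\lambda_k$ be as above and let $(y_k,u_k)$ be $\lambda_k$-pairs with $\|y_k\|_{\lambda_k}+\|u_k\|\le C$. Then there is a $\lambda$-pair $(y,v)$ such that, along a subsequence,*

$$y_k\to y\ \text{ in }L_1(Q),\quad u_k\to u\ \text{ in }(\mathcal M,w^*),\quad\|u_k\|\to U,\quad\|y_k-y\|_{\lambda_k}^{\lambda_k}\to D,$$

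*where $\|v-u\|\le D$, and hence $\|v\|\le D+U$.*

*Proof.* The convergence of a subsequence of $(y_k)$ follows from (S1), and $y\in L_\lambda(Q)$ by Fatou's lemma. We may assume that the other limits exist and that $f_{\lambda_k}(y_k-y)\to\nu$ in $(\mathcal M,w^*)$. Then $\|\nu\|\le D$. By Lemma 2.1, $f_{\lambda_k}(y_k)\to f_\lambda(y)+\nu$, so we can take $v:=u+\nu$. □

**Lemma 2.3.** *Let $(y,v)$ be a pair and $u\in\mathcal M_\lambda$. There are pairs $(y_k,u+g_k)$ with $g_k\in L_1(Q)$ such that $y_k\to y$ in $L_\lambda(Q)$ and $\limsup\|g_k\|_1\le\|v-u\|$. If $u=0$, they can be chosen regular.*

*Proof.* Define $R_k$ like $S$, with the kernel multiplied by $k\mathbf 1_{(1/k,2/k)}(t-s)$. For $\nu\in\mathcal M$, the function $R_k\nu$ is bounded and $\|R_k\nu\|_1\le\|\nu\|$. The semigroup property gives $R_kS=SR_k$, and $R_k$ tends strongly to the identity on $L_p(Q)$ for $1\le p<\infty$.

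Write $u=u_0+u_1$ as in the definition of $\mathcal M_\lambda$, with $u_0=u_1=0$ if $u=0$. Put $\nu:=f(y)+v-u_0$. Then $S\nu\in L_\lambda(Q)$, and so

$$y_k:=e^{t\Delta}y^0+Su_0+SR_k\nu\to y\quad\text{in }L_\lambda(Q).$$

The control of $y_k$ is $u+g_k$, where

$$g_k=R_k(v-u)+\big[R_k(f(y)+u_1)-f(y_k)-u_1\big].$$

The bracket tends to zero in $L_1(Q)$. If $u=0$, then $y_k$ and $g_k$ are bounded. □

Let $\varphi_1>0$ be the first Dirichlet eigenfunction, with $\int_\Omega\varphi_1=1$ and eigenvalue $\Lambda_1$. The next lemma is Kaplan's argument [12].

**Lemma 2.4.** *There is $Y_0=Y_0(\Omega,T)$ such that, if $\int_\Omega y^0\varphi_1\ge Y_0$ and $\lambda\ge1+1/n$, no pair satisfies $\|u\|+\|y_-\|_\lambda^\lambda\le1$.*

*Proof.* Given such a pair, set $Y(t):=\int_\Omega y(t)\varphi_1$ and $p:=1+1/n$. Since $f(y)=|y|^\lambda-2y_-^\lambda$, Jensen's inequality gives, for a.e. $t$,

$$Y(t)\ge Y_0-2\|\varphi_1\|_\infty+\int_0^t\big(|Y|^\lambda-\Lambda_1Y\big)\ge Y_0-C(\Omega,T)+\frac12\int_0^t|Y|^p=:Z(t).$$

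If $Y_0$ is large, then $Z'\ge Z^p/2$, and $Z$ blows up before $T$. This is impossible. □

We say that $y^0$ is **large** if $y^0\ge0$ and $\int_\Omega y^0\varphi_1\ge Y_0$.

## 3. Relaxation of the state equation

In this section $\lambda\ge\lambda_*$. Let $\mathcal W$ be the space of bounded functions $w$ with compact support in $\Omega\times(0,T)$ and bounded $\mathcal Lw$. Such functions satisfy $w=S\mathcal Lw$. Set

$$c_0:=\lambda^{-n/2}/(\lambda+1)\in(0,1/2).$$

The following lemma removes the fraction $c_0$ of a residual. It is essential that the amount removed equals the amount spent in $\|w\|_\lambda^\lambda$.

**Lemma 3.1.** *For each $g\in L_1(Q)$ there are $w_k\in\mathcal W$ such that*

$$\|w_k\|_1\to0,\qquad\|w_k\|_\lambda^\lambda\to c_0\|g\|_1,\qquad\limsup\|g+\mathcal Lw_k-f(w_k)\|_1\le(1-c_0)\|g\|_1 .$$

*Proof. Step 1: one cell.* Put $\beta:=n(\lambda-1)/2\ge1$. For $\omega>0$ define

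$$\mu(t):=\Big(1-\omega\int_t^1(4\pi s)^{-\beta}ds\Big)_+\quad\text{for }0<t\le1,\qquad\mu(t):=0\quad\text{for }t\le0 .$$

Because $\beta\ge1$, the function $\mu$ vanishes near $t=0$ and is Lipschitz continuous. The probability measures $\mu'\,dt$ tend to $\delta_0$ as $\omega\to0$.

Let $Z:=(-\frac12,\frac12)^{n+1}$. Fix $\zeta\in C_c^\infty(Z)$ with $0\le\zeta\le1$ and $\zeta=1$ near the origin, and put $W:=\zeta\mu K$. Then

$$\mathcal LW=P-H,\qquad P:=\zeta\mu'K,\quad H:=\mu\,(2\nabla\zeta\cdot\nabla K-K\mathcal L\zeta).$$

Uniformly in $\omega$, the function $H$ is bounded, and $W$ and $\nabla W$ are bounded in $L_1(Z)$. Where $\mu>0$ we have $\omega K^{\lambda-1}\le\omega(4\pi t)^{-\beta}=\mu'$. Together with (2.1) this gives, as $\omega\to0$,

$$\omega W^\lambda\le P,\qquad p_\omega:=\int_ZP=\int_ZH\to1,\qquad\omega\int_ZW^\lambda\to\lambda^{-n/2}\int_0^1s^\lambda ds=c_0.\tag{3.1}$$

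*Step 2: periodization.* Extend $W,P,H$ periodically from $Z$. The equation $\mathcal L\phi=H-p_\omega$ has a periodic solution with $\phi$ and $\nabla\phi$ bounded uniformly in $\omega$. Indeed, one integrates the spatial mean of the right-hand side in $t$, and applies Duhamel's formula on $(-\infty,t)$ to the rest.

Given $a,\delta>0$, set

$$\omega:=a^{\lambda-1}\delta^{2\lambda},\qquad z_\delta(x,t):=a\delta^2(W+\phi)(x/\delta,t/\delta^2).$$

Then $z_\delta\to0$ and $\nabla z_\delta\to0$ in $L_{1,\rm loc}$ as $\delta\to0$. Moreover,

$$a+\mathcal Lz_\delta-f(z_\delta)=a\big(1-p_\omega+P-\omega f(W+\phi)\big)(x/\delta,t/\delta^2).$$

Now $\omega^{1/\lambda}W$ is bounded in $L_\lambda(Z)$ and $\omega^{1/\lambda}\phi\to0$ uniformly. Hence $\omega f(W+\phi)$ and $\omega|W+\phi|^\lambda$ differ from $\omega W^\lambda$ by $o(1)$ in $L_1(Z)$. By (3.1), the mean values of the periodic functions $|z_\delta|^\lambda$ and $|a+\mathcal Lz_\delta-f(z_\delta)|$ tend to $ac_0$ and $a(1-c_0)$, respectively. Their periods tend to zero, so they converge to these constants when tested against $C_c(\mathbb R^{n+1})$.

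*Step 3: localization.* Let $g=a\mathbf 1_E$, where $E\subset\Omega\times(0,T)$ is an open box. Take $\chi\in C_c^\infty(E)$ with $0\le\chi\le1$, and put $w:=\chi z_\delta\in\mathcal W$. Then

$$g+\mathcal Lw-f(w)=a(\mathbf 1_E-\chi)+\chi\big(a+\mathcal Lz_\delta-f(z_\delta)\big)+(\chi-\chi^\lambda)f(z_\delta)+z_\delta\mathcal L\chi-2\nabla\chi\cdot\nabla z_\delta .$$

Letting first $\delta\to0$ and then $\chi\uparrow\mathbf 1_E$ proves the lemma for this $g$. The case $a<0$ follows since $f$ is odd. For step functions on disjoint boxes we add the corresponding functions $w$, whose supports are disjoint. Such step functions are dense in $L_1(Q)$, and a diagonal argument completes the proof. □

**Theorem 3.2.** *Let $\lambda\ge\lambda_*$ and $u\in\mathcal M_\lambda$.*

(i) *For every pair $(y,v)$ there are $y_k\in\mathcal S(u)$ such that*

$$y_k\to y\ \text{ in }L_1(Q),\qquad\|y_k-y\|_\lambda^\lambda\to\|v-u\|.$$

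*In particular, $\mathcal S(u)\neq\emptyset$.*

(ii) *If $y_k\in\mathcal S(u)$ are bounded in $L_\lambda(Q)$ and $y_k\to y$ in $L_1(Q)$, then $y$ is a state of a unique control $v$, and $\liminf\|y_k-y\|_\lambda^\lambda\ge\|v-u\|$.*

*Proof.* Part (ii) follows from Lemma 2.2 and the injectivity of $S$. In view of (ii) and Lemma 2.3, part (i) reduces to the following claim: if $g:=v-u\in L_1(Q)$ and $\eta>0$, there is $z\in\mathcal S(u)$ with

$$\|z-y\|_1\le\eta,\qquad\|z-y\|_\lambda^\lambda\le\|g\|_1+\eta.\tag{3.2}$$

We construct pairs $(z_j,u+g_j)$, starting from $z_0:=y$ and $g_0:=g$. For any $w\in\mathcal W$, the formulas

$$z_{j+1}:=z_j+w,\qquad g_{j+1}:=g_j+\mathcal Lw-f(z_j+w)+f(z_j)$$

define a new pair. Let $\eta_j:=2^{-j-2}\eta$. Apply Lemma 3.1 to $g_j$ and take $w=w_k$ with $k$ large. By Lemma 2.1 we can achieve

$$\|w\|_1\le\eta_j,\qquad\|w\|_\lambda^\lambda\le c_0\|g_j\|_1+\eta_j,\qquad\|g_{j+1}\|_1\le(1-c_0)\|g_j\|_1+\eta_j,$$

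$$\|z_{j+1}-y\|_\lambda^\lambda\le\|z_j-y\|_\lambda^\lambda+c_0\|g_j\|_1+\eta_j .$$

Thus $\|g_j\|_1$ and $\|z_{j+1}-z_j\|_\lambda$ decay geometrically, and $(z_j)$ converges in $L_\lambda(Q)$ to some $z\in\mathcal S(u)$. The quantity $\|z_j-y\|_\lambda^\lambda+\|g_j\|_1$ increases by at most $2\eta_j$ in the $j$-th step. This proves (3.2). □

**Remark 3.3.** Let $y_d\in L_\lambda(Q)$ and let $\mathbb U_{\rm ad}\subset\mathcal M_\lambda$ be any nonempty set. Theorem 3.2 and Lemma 2.1 give

$$\inf_{u\in\mathbb U_{\rm ad},\ y\in\mathcal S(u)}\|y-y_d\|_\lambda^\lambda=\inf_{\text{pairs }(y,v)}\Big(\|y-y_d\|_\lambda^\lambda+\operatorname{dist}_{\mathcal M}(v,\mathbb U_{\rm ad})\Big).$$

So every such constraint on the control has the same value as a total variation penalty of weight one. □

## 4. Optimal control problems

Let $\mathbb V_\lambda(\alpha)$ be the infimum of $\mathbb J_{\lambda,\alpha}$ over all pairs. By Lemma 2.3, it is also the infimum over regular pairs. Statements about $\mathbb V_\lambda$ therefore do not depend on the admission of singular solutions.

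Put $\bar\alpha:=\alpha\wedge1$ and let $y_d\in L_\lambda(Q)$. In the situation of Lemma 2.2, Lemma 2.1 yields

$$\begin{aligned}\lim\mathbb J_{\lambda_k,\alpha}(y_k,u_k)&=\|y-y_d\|_\lambda^\lambda+D+\alpha U\\&=\mathbb J_{\lambda,\bar\alpha}(y,v)+\bar\alpha\big(D+U-\|v\|\big)+(1-\bar\alpha)D+(\alpha-\bar\alpha)U.\end{aligned}\tag{4.1}$$

The last three terms are nonnegative.

### Critical and supercritical exponents

**Theorem 4.1.** *Let $\lambda\ge\lambda_*$ and $y_d\in L_\lambda(Q)$.*

(i) *If $\alpha\le1$, problem* (1.2) *has an optimal pair.*

(ii) *If $\alpha\ge1$, then*

$$\mathbb V_\lambda(\alpha)=\mathbb V_\lambda(1)=\operatorname{dist}_{L_\lambda}\big(y_d,\mathcal S(0)\big)^\lambda.$$

*If $\alpha>1$, every optimal pair has control $u=0$.*

(iii) *There is a dense $G_\delta$-set $\mathcal G_\lambda\subset L_\lambda(Q)$ such that, for $y_d\in\mathcal G_\lambda$ and $\alpha\ge1$, problem* (1.2) *has exactly one optimal pair, and its control is zero.*

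(iv) *Let $y^0$ be large and $y_d>0$ a.e. Then every optimal control for $\alpha=1$ is nonzero, and for $\alpha>1$ there is no optimal pair.*

*Proof.* (i) Apply (4.1), with $\lambda_k=\lambda$, to a minimizing sequence.

(ii) Clearly $\mathbb V_\lambda(1)\le\mathbb V_\lambda(\alpha)\le\operatorname{dist}(y_d,\mathcal S(0))^\lambda$. Given a pair $(y,v)$, Theorem 3.2 and Lemma 2.1 provide $y_k\in\mathcal S(0)$ with

$$y_k\to y\ \text{ in }L_1(Q),\qquad\|y_k-y_d\|_\lambda^\lambda\to\mathbb J_{\lambda,1}(y,v).\tag{4.2}$$

So the three numbers agree. If $(y,u)$ is optimal for $\alpha>1$, then

$$\mathbb V_\lambda(1)\le\mathbb J_{\lambda,1}(y,u)=\mathbb V_\lambda(1)-(\alpha-1)\|u\|.$$

Hence $u=0$, and the pair is also optimal for $\alpha=1$.

(iii) Let $\mathcal G_\lambda$ be the set given by Theorem A.2 for $E=\mathcal S(0)$, and let $\bar y$ be the point of $\mathcal S(0)$ nearest to $y_d\in\mathcal G_\lambda$. By (ii), $(\bar y,0)$ is optimal for all $\alpha\ge1$. If $(y,v)$ is any optimal pair, the sequence in (4.2) minimizes the distance to $y_d$, and so it converges to $\bar y$. Thus $y=\bar y$ and $v=0$.

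(iv) By the proof of (ii), it suffices to show that no pair $(y,0)$ is optimal for $\alpha=1$. Suppose that one is. Lemma 2.3 gives regular pairs $(y_k,g_k)\to(y,0)$ in $L_\lambda\times L_1$.

Let $\Phi$ be smooth and convex, with $\Phi=0$ on $[0,\infty)$ and $\Phi'=-1$ on $(-\infty,-\rho]$, where $\rho>0$. The function $z:=\Phi(y_k)\ge0$ satisfies

$$\mathcal Lz=\Phi'(y_k)\big(f(y_k)+g_k\big)-\sigma,\qquad\sigma:=\Phi''(y_k)|\nabla y_k|^2\ge0 .$$

Also $z(0)=0$, and $z$ and $\nabla z$ vanish on $\Sigma$. Hence $\int_Q\mathcal Lz\ge0$, which gives $\|\sigma\|_1\le\|(y_k)_-\|_\lambda^\lambda+\|g_k\|_1$.

Now $y_k+z$ is a state of the control

$$\big[(1+\Phi'(y_k))f(y_k)-f(y_k+z)\big]+(1+\Phi'(y_k))g_k-\sigma .$$

As $\rho\to0$, the bracket tends to zero and $y_k+z\to(y_k)_+$, both uniformly. Letting $k\to\infty$ afterwards, we find

$$\|y-y_d\|_\lambda^\lambda=\mathbb V_\lambda(1)\le\|y_+-y_d\|_\lambda^\lambda+\|y_-\|_\lambda^\lambda .$$

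On $\{y<0\}$, however, $|y-y_d|^\lambda=(y_d+y_-)^\lambda>y_d^\lambda+y_-^\lambda$. Therefore $y\ge0$ a.e., contradicting Lemma 2.4. □

### Passage to the critical exponent

**Theorem 4.2.** *Let $y_d\in L_{\lambda_*}(Q)$ and $\alpha>0$. For $\lambda<\lambda_*$ let $(y_\lambda,u_\lambda)$ be an optimal pair of* (1.2). *Then*

$$\mathbb V_\lambda(\alpha)\to\mathbb V_{\lambda_*}(\alpha\wedge1)\qquad\text{as }\lambda\uparrow\lambda_* .$$

*Every sequence $\lambda\uparrow\lambda_*$ has a subsequence along which $y_\lambda\to y$ in $L_1(Q)$, where $(y,v)$ is an optimal pair for $\mathbb J_{\lambda_*,\alpha\wedge1}$. Moreover:*

(i) *If $\alpha<1$, then $u_\lambda\to v$ in $(\mathcal M,w^*)$ and $\|u_\lambda\|\to\|v\|$ along this subsequence.*

(ii) *If $\alpha>1$, or if $\alpha=1$ and $y_d\in\mathcal G_{\lambda_*}$, then $\|u_\lambda\|\to0$.*

(iii) *If $\alpha>1$, $y^0$ is large and $y_d>0$ a.e., then nevertheless $v\ne0$.*

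*Proof.* If $(z,g)$ is a regular $\lambda_*$-pair, then $(z,g+f_{\lambda_*}(z)-f_\lambda(z))$ is a $\lambda$-pair, and its cost tends to $\mathbb J_{\lambda_*,\alpha}(z,g)$. By Lemma 2.3 and Theorem 4.1(ii),

$$\limsup\mathbb V_\lambda(\alpha)\le\mathbb V_{\lambda_*}(\alpha)=\mathbb V_{\lambda_*}(\bar\alpha).$$

In particular, Lemma 2.2 applies to the optimal pairs. By (4.1), the values converge, the limit pair $(y,v)$ is optimal for $\bar\alpha$, and

$$\|v\|=D+U,\qquad(1-\bar\alpha)D=(\alpha-\bar\alpha)U=0 .$$

If $\alpha<1$, then $D=0$, so $v=u$ and $U=\|v\|$. If $\alpha>1$, then $U=0$. If $\alpha=1$ and $y_d\in\mathcal G_{\lambda_*}$, then $v=0$ by Theorem 4.1(iii), and again $U=0$. Part (iii) follows from Theorem 4.1(iv). □

## 5. The size of effective controls

From now on $1+1/n\le\lambda<\lambda_*$. Limits refer to $\lambda\uparrow\lambda_*$ unless stated otherwise, and constants are independent of $\lambda$. Put

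$$\varepsilon:=\frac n2(\lambda_*-\lambda),\qquad A:=\lambda^{-n/2}(4\pi)^{\varepsilon-1},\qquad m_\lambda:=\Big(\frac{\varepsilon}{(\lambda-1)A}\Big)^{1/(\lambda-1)}.$$

Since $\varepsilon^\varepsilon\to1$, the number $m_\lambda$ has the asymptotics given in the introduction.

By (2.1), $\|K(t)\|_\lambda^\lambda=At^{\varepsilon-1}$. The mass of a nearly Gaussian solution should therefore obey $M'=At^{\varepsilon-1}M^\lambda$. The number $m_\lambda$ is the initial value for which this equation blows up at $t=1$.

**Theorem 5.1.** (i) *Suppose that* (1.1) *with $\lambda=\lambda_*$ and $u=0$ has a bounded solution $y_*$ on $Q$. If $u_\lambda\in\mathcal M$ and*

$$\limsup\|u_\lambda\|/m_\lambda<1,$$

*then $u_\lambda$ has a state $y_\lambda$ for $\lambda$ close to $\lambda_*$, and $\|y_\lambda-y_*\|_\lambda\to0$. The bound $1$ cannot be increased.*

(ii) *Let $(y,v)$ be any $\lambda_*$-pair and let $\eta>0$. There are finitely many points $(x_i,t_i)\in Q$, independent of $\lambda$, such that for each $\lambda$ close to $\lambda_*$ there is a $\lambda$-pair $\big(y_\lambda,\sum_ia_i\delta_{(x_i,t_i)}\big)$ with*

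$$\big||a_i|/m_\lambda-1\big|\le\eta,\qquad\|y_\lambda-y\|_1\le\eta,\qquad\|y_\lambda-y\|_\lambda^\lambda\le\|v\|+\eta .$$

Every $y\in C_c^\infty(\Omega\times(0,T))$ is a state of some control. So the functions $y$ allowed in (ii) are dense in $L_1(Q)$.

### Perturbations of a bounded state

Let $B\ge1$ and let $b$ be measurable with $|b|\le B$. We study the equation

$$w=S\big(F(w)+u\big),\qquad F(w):=f(b+w)-f(b).\tag{5.1}$$

The function $F$ is increasing in $w$, and $F(0)=0$. Distinguishing the cases $|w|\le RB$ and $|w|>RB$ with $R$ large, we obtain for every $\eta>0$

$$|F(w)-f(w)|\le\eta|w|^\lambda+C_\eta B^{2/n}|w|.\tag{5.2}$$

**Lemma 5.2.** *Fix $B$ and $\theta\in(0,1)$. If $\lambda$ is close to $\lambda_*$ and $\|u\|\le\theta m_\lambda$, then* (5.1) *has a solution on $Q$ with $\|w\|_\lambda^\lambda\le Cm_\lambda$.*

*Proof.* Fix $\eta>0$ with $(1+\eta)^{1+\lambda_*}<\theta^{1-\lambda_*}$. Put $\Lambda:=C_\eta B^{2/n}$, $m:=\theta m_\lambda$, $\vartheta:=(1-\varepsilon)/\lambda$, and

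$$k(t):=e^{\Lambda t}\|K(t)\|_\lambda=e^{\Lambda t}A^{1/\lambda}t^{-\vartheta}.$$

Let $M$ solve $M'=(1+\eta)^{1+\lambda}k^\lambda M^\lambda$ with $M(0)=m$. Explicitly,

$$\big(M(t)/m_\lambda\big)^{1-\lambda}=\theta^{1-\lambda}-(1+\eta)^{1+\lambda}\,\varepsilon\int_0^te^{\lambda\Lambda s}s^{\varepsilon-1}ds .$$

We have $\varepsilon\int_0^Te^{\lambda\Lambda s}s^{\varepsilon-1}ds\to1$. So, for $\lambda$ close to $\lambda_*$, the solution exists on $[0,T]$ and $M\le Cm_\lambda$. It follows that $sM'(s)\le C\varepsilon M(s)$.

Extend $k$ and $M'$ by zero to negative times. Then

$$(mk+k*M')(t)\le k(t)\Big(M(t)+\int_0^t\big((1-s/t)^{-\vartheta}-1\big)M'(s)\,ds\Big)\le(1+C\varepsilon)k(t)M(t),$$

because $\int_0^1((1-r)^{-\vartheta}-1)\,dr/r\le C$. Hence, for small $\varepsilon$,

$$(1+\eta)(mk+k*M')^\lambda\le M'.\tag{5.3}$$

Let $S_\Lambda$ be the operator with kernel $e^{\Lambda t}G$. Define an increasing sequence by

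$$W_0:=0,\qquad W_{j+1}:=S_\Lambda\big((1+\eta)W_j^\lambda+|u|\big).$$

The time marginal of $|u|$ is at most $m\rho$ for some probability measure $\rho$ on $[0,T)$. We claim that

$$(1+\eta)\|W_j(t)\|_\lambda^\lambda\le(\rho*M')(t)\quad\text{for a.e. }t.$$

If this holds for $j$, Minkowski's inequality gives $\|W_{j+1}(t)\|_\lambda\le\big(\rho*(mk+k*M')\big)(t)$. The claim for $j+1$ then follows from Jensen's inequality and (5.3).

The limit $W$ satisfies $\|W\|_\lambda^\lambda\le M(T)\le Cm_\lambda$ and $W=S((1+\eta)W^\lambda+\Lambda W+|u|)$. By (5.2), the increasing map $w\mapsto S(F(w)+u)$ preserves $\{|w|\le W\}$. Monotone iteration from $-W$ yields a fixed point. □

The next lemma shows that a Dirac mass of size about $m_\lambda$ can be tuned to grow into a Gaussian of prescribed small mass, independent of $\lambda$.

**Lemma 5.3.** *There is $C_0=C_0(n)$, and for each $\eta\in(0,1)$ there is $\gamma_0\in(0,1)$, with the following property. Let $x_0\in\Omega$, $d:=\operatorname{dist}(x_0,\partial\Omega)$, $m>0$ and $0<\tau<T$, and suppose that*

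$$\gamma:=m^{1/n}+\tau B^{2/n}+\sqrt\tau/d\le\gamma_0 .$$

*Let $\lambda$ be close to $\lambda_*$, depending only on $n,\eta,m,\tau$. Then there is a number $a$ with $|a/m_\lambda-1|\le\eta$ such that* (5.1) *with $u=a\delta_{(x_0,0)}$ has a solution $w\ge0$ on $(0,\tau]$ satisfying*

$$\|w(t)\|_1\le m,\qquad\|w(t)\|_\infty\le2mt^{-n/2},$$

$$\|w(\tau)-mK(\cdot-x_0,\tau)\|_1\le C_0\gamma m,\qquad\Big|\int_0^\tau\!\!\int_\Omega w^\lambda-m\Big|\le\eta m .$$

*Proof. Step 1: choice of $a$.* For $a\ge0$ let $w_a\ge0$ be the maximal solution given by Theorem A.1, and put

$$M_a(t):=a+\int_0^t\!\!\int_\Omega F(w_a).$$

Consider the set of $a\ge0$ for which $w_a\in L_\lambda(\Omega\times(0,\tau))$ and $M_a(\tau)<m$. It is relatively open, bounded, and contains $0$. Let $a>0$ be its supremum. By (S1) with $q=\lambda$, the solution $w:=w_a$ still belongs to $L_\lambda(\Omega\times(0,\tau))$, and $M:=M_a$ satisfies $M(\tau)\le m$. As $a$ is not in the set, $M(\tau)=m$. Clearly $\|w(t)\|_1\le M(t)$.

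*Step 2: a uniform bound.* By Theorem A.1, $\Theta(t):=\sup_{s\le t}s^{n/2}\|w(s)\|_\infty$ is finite and continuous on $(0,\tau]$. Duhamel's formula on $(t/2,t)$ and (5.2) give

$$\Theta(t)\le M(t)+C\big(t^\varepsilon\Theta(t)^{\lambda-1}+\gamma\big)\Theta(t).$$

If $\gamma_0$ is small, the coefficient of the last factor is at most $1/2$ for small $t$, and also whenever $\Theta(t)\le3m$. By continuity,

$$\|w(t)\|_\infty\le2M(t)t^{-n/2},\qquad0<t\le\tau.\tag{5.4}$$

Consequently $F(w)=Vw$ with $V\ge0$ and

$$\|V(t)\|_\infty\le C\big(m^{1/n}t^{\varepsilon-1}+B^{2/n}\big)\le C\gamma/t.$$

The first of these bounds is integrable in $t$.

*Step 3: the profile.* The moment $I(t):=\int_\Omega|x-x_0|\,w(x,t)\,dx$ satisfies

$$I(t)\le CM(t)\sqrt t+\int_0^t\|V(s)\|_\infty I(s)\,ds .$$

For small $\gamma_0$ we have $\exp\int_s^t\|V\|_\infty\le(t/s)^{1/4}$, and Gronwall's lemma yields $I(t)\le CM(t)\sqrt t$. Hence the measure $\nu:=a\delta_{(x_0,0)}+Vw$ obeys

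$$\int_{\{s<t\}}\big(|\xi-x_0|+\sqrt s\big)\,d\nu(\xi,s)\le C\gamma M(t)\sqrt t.\tag{5.5}$$

By the maximum principle,

$$1-\int_\Omega G(x,\xi,r)\,dx\le1\wedge\frac{|\xi-x_0|^2+2nr}{d^2}.$$

Together with $d\ge\sqrt\tau$ and elementary estimates for $K$, this gives for $0\le s<t\le\tau$

$$\|G(\cdot,\xi,t-s)-K(\cdot-x_0,t)\|_{L_1(\mathbb R^n)}\le C\Big(\frac{|\xi-x_0|+\sqrt s}{\sqrt t}+\frac{\sqrt t}d\Big).$$

Integrating against $\nu$ and using (5.5), we obtain

$$\|w(t)-M(t)K(\cdot-x_0,t)\|_{L_1(\mathbb R^n)}\le C_0\gamma M(t).\tag{5.6}$$

*Step 4: the mass.* In this step $o(1)$ denotes quantities which tend to zero with $\gamma$, uniformly in all other parameters. Interpolation between (5.4) and (5.6) shows that

$$\|w(t)\|_\lambda^\lambda=(1+o(1))\,At^{\varepsilon-1}M(t)^\lambda .$$

By (5.2) and $B^{2/n}\le\gamma/\tau$,

$$M'(t)=(1+o(1))\|w(t)\|_\lambda^\lambda+o(1)M(t)/\tau .$$

We integrate this identity over $(0,\tau)$, once as it stands and once after division by $M^\lambda$. Since $a\le M\le m$, the results are

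$$m-a=(1+o(1))\int_0^\tau\!\!\int_\Omega w^\lambda+o(1)\,m,$$

$$(1+o(1))\,a^{1-\lambda}=m^{1-\lambda}+(1+o(1))\,\tau^\varepsilon m_\lambda^{1-\lambda}.$$

For fixed $m$ and $\tau$ we have $\tau^\varepsilon\to1$ and $m_\lambda/m\to0$ as $\lambda\uparrow\lambda_*$. The remaining assertions follow. □

### Proof of Theorem 5.1

(i) By continuous dependence for bounded solutions, the uncontrolled problem has a solution $b_\lambda$ on $Q$ for $\lambda$ close to $\lambda_*$, and $b_\lambda\to y_*$ uniformly. Apply Lemma 5.2 with $b=b_\lambda$ and put $y_\lambda:=b_\lambda+w$.

For sharpness, let $\eta\in(0,1)$ and apply Lemma 5.3 with $b=b_\lambda$ and fixed small $m,\tau$. This gives controls of norm at most $(1+\eta)m_\lambda$ whose solutions satisfy $\int_0^\tau\int_\Omega|y_\lambda-b_\lambda|^\lambda\ge(1-\eta)m$. The conclusion of (i) fails for them.

(ii) By Lemma 2.3 we may assume that $(y,v)$ is regular. Fix $r$ with

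$$\lambda_*<r<q:=(n+1)/(n-1).$$

We first replace $v$ by many small impulses, and then grow each impulse from a Dirac mass.

*Step 1: two estimates in $L_r$.* By (S2), $S$ maps $L_{r/\lambda_*}(Q)$ into $L_r(Q)$. Hence $z\mapsto Sf_\lambda(z)$ is of class $C^1$ on $L_r(Q)$. This map and its derivative are jointly continuous in $z$ and $\lambda\le\lambda_*$. The operator $z\mapsto z-S(f_{\lambda_*}'(y)z)$ is invertible, since $y$ is bounded. By the implicit function theorem, the equation

$$\hat y=e^{t\Delta}y^0+S\big(f_\lambda(\hat y)+v\big)+H\tag{5.7}$$

has a solution when $\|H\|_r$ and $\lambda_*-\lambda$ are small, and $\|\hat y-y\|_r\to0$ as they tend to zero.

Next, suppose that $\|\hat y\|_r\le\|y\|_r+1$ and that $\hat y$ solves the uncontrolled equation on a time interval of length $h\le1$. Then

$$|\hat y|\le C_1h^{-(n+2)/(2r)}\le C_1h^{-n/2}\quad\text{on the second half of this interval},\tag{5.8}$$

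where $C_1\ge1$ is independent of $h$ and $\lambda$. Indeed, $V:=|\hat y|^{\lambda-1}$ is bounded in $L_{nr/2}(Q)$, and $nr/2>(n+2)/2$. For a time cut-off $\chi$ vanishing near the left endpoint, we have $\chi\hat y=S(\chi V\hat y+\chi'\hat y)$ on the interval. By (S2), this improves an $L_p$-bound to an $L_{\tilde p}$-bound, with a fixed gain in $1/p-1/\tilde p$, at the expense of a factor $Ch^{-\frac{n+2}2(1/p-1/\tilde p)}$. Finitely many steps give (5.8).

*Step 2: impulses.* Let $\ell$ be a large integer. Take the grid cubes of side $1/\ell$ contained in $\Omega$, and divide $[0,T)$ into $\ell$ equal intervals. This produces $N$ space-time cells $E_0,\dots,E_{N-1}$, with $N$ comparable to $\ell^{n+1}$. Number them in nondecreasing order of time. Let $x_i$ be the centre of the cube of $E_i$, and put

$$h:=T/N,\qquad t_i:=ih,\qquad\tau:=h^2,\qquad m_i:=\int_{E_i}v,\qquad B:=C_1h^{-n/2}.$$

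Then $(x_i,t_i)\in E_i$, $|m_i|\le Ch$, and $\sum|m_i|\le\|v\|$. Since $\operatorname{dist}(x_i,\partial\Omega)\ge1/(2\ell)$, the numbers $\gamma$ of Lemma 5.3 belonging to $x_i,|m_i|,\tau,B$ are at most

$$\gamma_\ell:=C(h^{1/n}+h+h\ell),$$

which tends to zero as $\ell\to\infty$.

Call a family $(g_i)$ of functions on $\Omega$ *admissible* if

$$\|g_i\|_1\le|m_i|,\qquad\|g_i\|_\infty\le2|m_i|\tau^{-n/2},\qquad\|g_i-m_iK(\cdot-x_i,\tau)\|_1\le C_0\gamma_\ell|m_i| .$$

The restrictions of $m_iK(\cdot-x_i,\tau)$ to $\Omega$ form such a family. Set

$$v_\ell:=\sum_ig_i\otimes\delta_{t_i+\tau}.$$

For any choice of admissible families, $v_\ell\to v$ in $(\mathcal M,w^*)$ as $\ell\to\infty$. By (S1), $Sv_\ell\to Sv$ in $L_1(Q)$.

We claim that $Sv_\ell$ is bounded in $L_q(Q)$. We have $\|e^{s\Delta}g_i\|_q\le Ch(s+\tau)^{-n/(n+1)}$. At a given time $t$, all impulses except the latest one therefore contribute at most

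$$Ch\sum_{j=1}^N(jh)^{-n/(n+1)}\le C$$

to $\|Sv_\ell(t)\|_q$. The $q$-th power of the contribution of the latest impulse, integrated over $(0,T)$, is at most

$$CNh^q\int_0^h(s+\tau)^{-n/(n-1)}ds\le Ch^{2/(n-1)}\tau^{-1/(n-1)}=C .$$

This proves the claim. By interpolation, $H:=S(v_\ell-v)\to0$ in $L_r(Q)$, uniformly over admissible families.

Now let $\eta'\in(0,1)$. Fix $\ell$ large, and then take $\lambda$ close to $\lambda_*$. By (5.7), the control $v_\ell$ of every admissible family has a state $\hat y$ with $\|\hat y-y\|_r\le\eta'$. Moreover,

$$|\hat y|\le B\quad\text{on each window }I_i:=(t_i,t_i+\tau).$$

For $i\ge1$ this is (5.8), and for $i=0$ it follows from the boundedness of $y^0$. By uniqueness, the restriction of $\hat y$ to $t<t_i+\tau$ depends only on the $g_j$ with $j<i$.

*Step 3: Dirac masses.* We may assume that Lemma 5.3 applies, with $\eta'$ in place of $\eta$, to each of the finitely many $m_i\ne0$. Indices with $m_i=0$ have $g_i=0$ and are omitted.

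Start with any admissible family and redefine its members in increasing order of $i$. At stage $i$, apply Lemma 5.3 on $I_i$ with $b=\hat y$ and $m=|m_i|$, reversing all signs if $m_i<0$. We obtain $a_i$ and $w_i$, and set $g_i:=w_i(t_i+\tau)$. The family remains admissible, and $\hat y$ is unchanged for $t<t_i+\tau$.

Extend $w_i$ by zero outside $I_i$. For the final $\hat y$, the semigroup property gives

$$w_i=S\big(a_i\delta_{(x_i,t_i)}+f(\hat y+w_i)-f(\hat y)-g_i\otimes\delta_{t_i+\tau}\big)\quad\text{in }Q .$$

The windows are disjoint. Hence $y_\lambda:=\hat y+\sum_iw_i$ is the state of $\sum_ia_i\delta_{(x_i,t_i)}$. Finally,

$$\Big\|\sum_iw_i\Big\|_1\le\tau\|v\|,\qquad\Big\|\sum_iw_i\Big\|_\lambda^\lambda\le(1+\eta')\|v\| .$$

The assertion follows if $\eta'$ is small and $\ell$ is large. □

### Preventing blow-up and raising the price

For the source nonlinearity, [2] assumes that some admissible control has a global solution. Part (i) below says how large a ball of controls is needed for this. Part (ii) shows how far $\alpha$ can be raised before the optimal value reacts.

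**Corollary 5.4.** (i) *Let $r_\lambda$ be the infimum of $\|u\|$ over all controls which have a state. Then $r_\lambda=O(m_\lambda)$. If $y^0$ is large, then also $\liminf r_\lambda/m_\lambda\ge1$.*

(ii) *Let $y_d\in L_{\lambda_*}(Q)$ and $\alpha_\lambda\ge1$. If $\alpha_\lambda m_\lambda\to0$, then $\mathbb V_\lambda(\alpha_\lambda)\to\mathbb V_{\lambda_*}(1)$. If $\alpha_\lambda m_\lambda\to\infty$ and the solution $y_*$ of Theorem* 5.1(i) *exists, then $\mathbb V_\lambda(\alpha_\lambda)\to\|y_*-y_d\|_{\lambda_*}^{\lambda_*}$.*

*Proof.* (i) The upper bound follows from Theorem 5.1(ii). Let $y^0$ be large, and suppose that pairs with $\|u\|\le\theta m_\lambda$, where $\theta<1$, exist for $\lambda$ arbitrarily close to $\lambda_*$. Let $w$ be given by Lemma 5.2 for $b=0$ and the control $-|u|$. By comparison, $y\ge w$. Hence $\|u\|+\|y_-\|_\lambda^\lambda\le Cm_\lambda$, contradicting Lemma 2.4.

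(ii) In the first case, $\mathbb V_\lambda(\alpha_\lambda)\ge\mathbb V_\lambda(1)\to\mathbb V_{\lambda_*}(1)$ by Theorem 4.2. For the reverse bound, apply Theorem 5.1(ii) to an optimal pair of $\mathbb J_{\lambda_*,1}$. Let $\eta$ tend to zero so slowly that $\alpha_\lambda\sum|a_i|\to0$, and use Lemma 2.1.

In the second case, the control $u=0$ gives the upper bound. It also shows that the optimal controls satisfy $\|u_\lambda\|\le C/\alpha_\lambda=o(m_\lambda)$. Theorem 5.1(i) now gives the lower bound. □

We do not determine the limit when $\alpha_\lambda m_\lambda$ tends to a positive number.

## Appendix: Results used from other sources

**Theorem A.1.** *Let $1<\lambda<\lambda_*$ and $b\in L_\infty(Q)$. For each $u\in\mathcal M$, equation* (5.1) *has a unique maximal solution $w\in L_{\lambda,\rm loc}([0,t^+),L_\lambda(\Omega))$. The set of $u$ for which $w\in L_\lambda(Q)$ is open in $\mathcal M$, and $u\mapsto w\in L_\lambda(Q)$ is continuous on it. Solutions are nondecreasing in $u$ on their common interval of existence.*

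*If $u=a\delta_{(x_0,0)}$ and $w\in L_\lambda(Q)$, then $w\in C((0,T],L_\infty(\Omega))$ and $t^{n/2}\|w(t)\|_\infty$ is bounded.*

*Proof.* The map $F:L_\lambda(Q)\to L_1(Q)$ is Lipschitz continuous on bounded sets. So existence, uniqueness and stability follow from [2, Theorem A.5, Lemma A.7]; see also [1].

If $u\le\tilde u$, then $z:=(w-\tilde w)_+$ satisfies $z\le S(Vz)$ with $0\le V\in L_{\lambda/(\lambda-1)}$ on compact subintervals. Since $S:L_1\to L_\lambda$ has small norm on short intervals, $z=0$.

For the last assertion, note that $t^{-n(\lambda-1)/2}$ is integrable at zero. The usual contraction argument in the norm $\sup_t(\|w(t)\|_1+t^{n/2}\|w(t)\|_\infty)$ thus gives a solution on an interval whose length depends on the initial measure only through a bound for its norm. This solution lies in $L_\lambda$, so it coincides with $w$. As $\|w(t)\|_1$ is bounded, the argument can be repeated up to time $T$. □

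The following form of Stechkin's theorem [17] is contained in [7].

**Theorem A.2.** *Let $E$ be a nonempty closed subset of a uniformly convex Banach space $X$. For every $z$ in a dense $G_\delta$-subset of $X$ there is $\bar y\in E$ such that each sequence $(y_k)$ in $E$ with $\|y_k-z\|_X\to\operatorname{dist}(z,E)$ converges to $\bar y$.*
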